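# Worst-Case Safety and Efficiency of a Switching Mechanism for Uncertified Linear Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned feedback gain can be safeguarded by handing control to a known stabilizing gain for $t$ steps whenever their inputs differ by $M$ or more. The known guarantees for this mechanism suggest a trade-off: the cost bound grows as $M^2$, while the loss on a fixed stabilizing gain vanishes as $M\to\infty$. We study the worst case of both quantities over all constant gains, for a controllable plant with nondegenerate noise and long-run average quadratic cost. For Gaussian noise we show that: 1) the worst-case cost is $\Theta(1+M^2/\log(2+t/M^2))$; 2) with $t=\lceil e^{\theta M^2}\rceil$ and small $\theta>0$, this cost stays bounded while the worst-case loss vanishes super-exponentially. For $M,t/M^2\to\infty$ we find the exact asymptotics of the cost and, if the fallback gain is not optimal, the exact exponent of the loss. Bounded cost and vanishing loss remain compatible when the noise has Weibull-type tails of order $\beta>1$ in every direction, but can be incompatible for Laplace noise.

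## I. Introduction

A controller learned from noisy data may fail to stabilize the plant. Lu and Mo [1] proposed a simple safeguard for Linear-Quadratic (LQ) regulation. The uncertified gain $K_1$ is applied until $\|(K_1-K_0)x\|$ reaches a threshold $M$, and a stabilizing gain $K_0$ then takes over for $t$ steps. They proved that the cost is $O(M^2)$ whatever $K_1$ is. For Gaussian noise and a fixed stabilizing $K_1$, they bounded the loss caused by switching by $O(t^{1/4}e^{-cM^2})$. Both $c$ and the required dwell time depend on $K_1$, through a common Lyapunov function.

Since $K_1$ is uncertified, it is natural to ask which gain does the most damage behind this safeguard, and whether that damage must grow as the safeguard is made less intrusive. Let $S(M,t)$ be the largest cost over all $K_1$, and let $L(M,t)$ be the largest loss over all stabilizing $K_1$. Our main results for Gaussian noise are:

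1. For all $M\ge1$ and $t\ge1$,
$$S(M,t)\asymp1+\frac{M^2}{\log(2+t/M^2)}.$$
When $M,t/M^2\to\infty$, $S$ is asymptotic to the largest cost of a linear controller under an explicit variance constraint. For large $M$, the worst destabilizing gain adds only $\Theta(M^4/(M^2+t))$ to the fallback cost. Thus, for long dwell times, the dangerous gains are stabilizing ones.

2. Without any common Lyapunov function, $L(M,t)\le C(t+M^4)e^{-c\min\{t,M^2\}}$. Neither term of the minimum can be removed in general. When $t/M^2\to\infty$ and $K_0$ is not optimal, we find the exact exponent.

3. With $t=\lceil e^{\theta M^2}\rceil$ and small $\theta>0$, $S$ stays bounded while $L$ vanishes super-exponentially. For non-optimal $K_0$, we identify the least worst-case cost compatible with vanishing loss.

We also extend the compatibility of bounded cost and vanishing loss to Weibull-type tails of order $\beta>1$, and give a counterexample at $\beta=1$. All results concern constant linear gains and long-run averages on a fixed plant. Optimality always refers to the choice of $M$ and $t$ in this mechanism.

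### Related Works

*Safeguards for uncertified controllers.* The closest work is [1], together with its state-triggered predecessor [2] and its partially observed version [3]. The growing schedules of [2], [4] take $t$ of the order of $M$ and treat gains that converge to the optimum. Oscillation under a short dwell time is illustrated in [2]. Related fallback rules appear in [5], [6]. To our knowledge, neither matching worst-case bounds nor a vanishing loss bound valid for all stabilizing gains was available.

*Supervisory and online switching control.* Supervisors that score or eliminate candidate controllers have stability and finite-time guarantees [7]–[9]. The mechanism of [1] keeps only a counter, so those results do not apply to it.

*Exit times of linear systems.* It is classical that the covariance of a fixed stable Gaussian system governs the logarithm of its exit time from a large set [10], [11]. Restarts followed by an idle period are studied in [12]. Here the estimates must be uniform over all gains, including those whose correlation time diverges with $M$. These gains are the reason that $\log(t/M^2)$ appears in place of $\log t$.

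Our proofs also use the cost-difference technique of [13], pole assignment by Sylvester's equation [14], and a factorization step from Rantzer's proof of the Kalman–Yakubovich–Popov lemma [15].

### Outline

Section II states the problem. Sections III and IV treat Gaussian and non-Gaussian noise. Section V works out an example, and Section VI concludes. The lemmas are proved in the appendices.

### Notations

$\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, $\rho(\cdot)$ is the spectral radius, and $h_+=\max\{h,0\}$. We write $\psi(h)=\mathbb P(\mathcal N(0,1)\ge h)$, so $\log\psi(h)\sim-h^2/2$.

Positive constants $c,C$ may change from line to line. They depend only on the plant, the weights, the noise law and $K_0$, and **never on $K_1,M,t$**. Subscripts indicate further dependence. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Problem Formulation and Switching Strategy

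Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $(A,B)$ is controllable. The $w_k$ are i.i.d. with mean zero, covariance $W\succ0$ and finite fourth moment. For $Q,R\succ0$, the cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,[x_k^TQx_k+u_k^TRu_k].\tag{2}$$

Fix a stabilizing fallback gain $K_0$, and let the primary gain $K_1\in\mathbb R^{m\times n}$ be arbitrary. Put
$$\Delta=K_1-K_0,\qquad A_i=A+BK_i,\qquad Q_i=Q+K_i^TRK_i,$$
and fix $\rho_0\in(0,1)$ with $\|A_0^k\|\le C\rho_0^k$. For stabilizing $K_i$, let
$$P_i=Q_i+A_i^TP_iA_i,\qquad \Sigma_i=W+A_i\Sigma_iA_i^T.$$
The cost of $u=K_ix$ is $J_i=\operatorname{tr}(P_iW)=\operatorname{tr}(Q_i\Sigma_i)$.

We use two facts about $K_1\mapsto J_1$. Its only stationary point is the optimal gain $K^*$ [13]. Its sublevel sets are compact, because $K_1$ and $\Sigma_1$ are bounded on them and every limit satisfies the Lyapunov equation with $W\succ0$.

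The strategy of [1], with threshold $M\ge1$ and integer dwell time $t\ge1$, is as follows. Step $0$ is *armed*. At an armed step $k$:

- If $\|\Delta x_k\|<M$, then $K_1$ is applied and step $k+1$ is armed.
- Otherwise $k$ is a *trigger*. The gain $K_0$ is applied at steps $k,\dots,k+t-1$, and the next armed step is $k+t$.

From now on $J$ is the cost of this strategy. We study
$$S=\sup_{K_1}J,\qquad S_u=\sup_{\rho(A_1)\ge1}J,\qquad L=\sup_{\rho(A_1)<1}(J-J_1).\tag{3}$$
Taking $K_1=K_0$ shows that $S\ge J_0$ and $L\ge0$.

Let $\sigma^2=\|\Delta\Sigma_1\Delta^T\|$ be the largest stationary variance of the monitored signal under $K_1$ alone, with $\sigma=\infty$ if $\rho(A_1)\ge1$. Define
$$\Phi(h)=\sup\{J_1:\sigma^2\le h\},\qquad \sigma_*^2=\max\{\sigma^2:J_1\le J_0\},\tag{4}$$
where $K_1$ ranges over stabilizing gains. Finally, put
$$\ell=\log(2+t/M^2),\qquad s=\frac{M^2}{2\ell}.\tag{5}$$

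## III. Main Theoretical Results

In this section the noise is Gaussian, except that Lemmas 1–4 hold for every noise law allowed in Section II.

### A. Trigger rate and cost

Let $v_k=u_k-K_0x_k$, so $\|v_k\|\le M$. Write $x_k=y_k+z_k$, where
$$y_{k+1}=A_0y_k+Bv_k,\qquad z_{k+1}=A_0z_k+w_k,\qquad y_0=z_0=0.$$
Then $\|y_k\|\le CM$. The function
$$\mathcal T(d)=\sup_k\mathbb E\big[\|z_k\|^2\mathbf 1_{\{\|z_k\|>d\}}\big]$$
is at most $C/d^2$, and at most $Ce^{-cd^2}$ for Gaussian noise.

For a sequence bounded in $L^1$, let $\langle g_k\rangle$ be the limit of $T^{-1}\sum_{k<T}\mathbb Eg_k$ along a fixed free ultrafilter on which the upper limit (2) is attained. This average is linear, monotone and shift invariant, so no ergodic theorem is needed.

Let $\mathcal F_k$ be generated by $x_0,\dots,x_k$. Let $a_k$ and $b_k$ indicate that step $k$ is armed and is a trigger, respectively, with $b_k=0$ for $k<0$. Then $f_k=\sum_{j=0}^{t-1}b_{k-j}$ indicates fallback operation. Put
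$$\alpha=\langle a_k\rangle,\qquad r=\langle b_k\rangle,\qquad \nu=\langle\|v_k\|^2\rangle.$$
Since $a_k-b_k+f_k=1$,
$$\langle f_k\rangle=rt\le1\le\alpha+rt,\qquad \nu\le M^2\alpha.\tag{6}$$

The first two lemmas compare $J$ with $J_0$ and $J_1$.

**Lemma 1.** For every $K_1$,
$$\langle a_k\|x_k\|^2\rangle\le C(\nu+\alpha),\qquad c\nu-C\alpha\le J-J_0\le C(\nu+\alpha).\tag{7}$$
In particular,
$$|J-J_0|\le CM^2\alpha.\tag{8}$$

**Lemma 2.** Let $K_1$ be stabilizing and $d\ge M$. Then
$$J-J_1=\langle f_k\,x_k^T(Q_0+A_0^TP_1A_0-P_1)x_k\rangle,\tag{9}$$
$$|J-(1-rt)J_1-rtJ_0|\le CJ_1\big(d^2r+\mathcal T(d)\big).\tag{10}$$
If $J\ge J_1$, then
$$J-J_1\le r\big[Cd^2+tJ_0-(t-C)J_1\big]+C\mathcal T(d)+CM^4\rho_0^{2t}.\tag{11}$$
If $K_1=K^*\ne K_0$, then $J-J_1\ge c\,rt$.

Taking $d=M$ in (10) gives
$$|J-(1-rt)J_1-rtJ_0|\le CJ_1\,(M^2/t+M^{-2}).\tag{12}$$

To estimate $r$, let $\check x_{j+1}=A_1\check x_j+w_j$ denote the trajectory without switching.

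**Lemma 3.** There is a constant $D_0$ such that the following hold for all $K_1$ and all integers $N\ge1$.

1. If $\mathbb P(\|\Delta\check x_N\|\ge M)\ge p>0$ for every $\check x_0$, then
$$\alpha\le\frac{N+1}{pt},\qquad rt\ge\frac12\min\Big\{1,\frac{pt}{N+1}\Big\}.\tag{13}$$
2. If $D\ge D_0$ and $\mathbb P(\max_{j<N}\|\Delta\check x_j\|<M)\ge1/2$ whenever $\|\check x_0\|\le D$, then
$$r\le\alpha\big(4/N+C\rho_0^{2t}M^2/D^2\big).\tag{14}$$

Let $\sigma_N^2=\|\operatorname{Cov}(\Delta\check x_N)\|$ for deterministic $\check x_0$. For Gaussian noise and $K_1\ne K_0$, (13) holds with $p=\psi(M/\sigma_N)$. The next lemma shows that variance of size $h$ builds up within $O(1+h)$ steps, uniformly over gains.

**Lemma 4.** For all $K_1$, $h>0$, $\eta\in(0,1)$ and $N\ge C(1+h)/\eta$,
$$\sigma_N^2\ge\min\{h,(1-\eta)\sigma^2\}.$$
For stabilizing $K_1$, we have $\sigma^2/\mu\le J_1\le C(1+\sigma^2)$, where $\mu=\|R^{-1}+K_0Q^{-1}K_0^T\|$.

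Combining these lemmas shows that the mechanism acts as a test on $\sigma^2$.

**Lemma 5.** For stabilizing $K_1\ne K_0$,
$$r\le C\exp\big(-\tfrac12(M/\sigma-C)_+^2\big)+CM^2\rho_0^{2t}.\tag{15}$$
For any $K_1$, if $t\ge M^2$, $\eta\in(0,1)$ and $\sigma^2\ge s/(1-\eta)^2$, then
$$|J-J_0|\le C_\eta(1+s)e^{-\eta\ell/2}.\tag{16}$$

### B. Worst-case LQ cost

We start with the gains that the safeguard is meant to catch.

**Theorem 6.** There is a constant $M_0$ such that, for all $M\ge M_0$ and $t\ge1$,
$$S_u-J_0\asymp\frac{M^4}{M^2+t}.$$

*Proof.* If $\rho(A_1)\ge1$, Lemma 4 gives $N\le CM^2$ with $\sigma_N\ge M$. By (13), $\alpha\le\min\{1,CM^2/t\}$. The upper bound follows from (8).

For the lower bound, fix a gain that places $n$ distinct poles on the unit circle. Then $A_1=XUX^{-1}$ with $U$ orthogonal, and $\|X^{-1}\check x_j\|^2$ is a submartingale. Doob's inequality gives
$$\mathbb P\big(\max_{j\le N}\|\Delta\check x_j\|\ge M\big)\le C(\|\check x_0\|^2+N)/M^2\le1/4$$
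for $\|\check x_0\|\le\delta M$, $N=\lfloor\delta^2M^2\rfloor$ and a small constant $\delta$.

For large $M$, Lemma 4 gives $\sigma_N\ge cM$. Bounding the Gaussian density, we get $\mathbb P(\|\Delta\check x_N\|\le c'M)\le1/4$ for a small constant $c'$. Thus an armed step with $\|x_k\|\le\delta M$ is followed by $\|v_{k+N}\|\ge c'M$ with conditional probability at least $1/2$. By Markov's inequality and (7),
$$\nu\ge cM^2\big\langle a_k\mathbf 1_{\{\|x_k\|\le\delta M\}}\big\rangle\ge cM^2\alpha-C(\nu+\alpha).$$
For large $M$ this gives $\nu\ge cM^2\alpha$, and then $J-J_0\ge cM^2\alpha$ by (7).

Finally, apply (14) with $D=\delta M$. Since $t\rho_0^{2t}$ is bounded,
$$1\le\alpha+rt\le C\alpha(1+t/M^2),$$
which completes the proof. ∎

To describe the worst stabilizing gains, define
$$\Gamma=\max\Big\{\|Q^{1/2}X\|_F^2+\|R^{1/2}(K_0X+V)\|_F^2:\ A_0X+BV=XU,\ U^TU=I,\ \|V\|\le1\Big\},\tag{17}$$
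where $X,U\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{m\times n}$. The spectra of $A_0$ and $U$ are disjoint, so $X$ is a continuous function of $(U,V)$ and $0<\Gamma<\infty$. Also let
$$F(\lambda)=(\lambda I-A_0)^{-1}B,\qquad G(\lambda)=\begin{bmatrix}Q^{1/2}F(\lambda)\\ R^{1/2}(K_0F(\lambda)+I)\end{bmatrix}.$$

**Lemma 7.**

1. $\Phi$ is finite and continuous on $[0,\infty)$, $\Phi(0)=J_0$, and $\Phi(h)/h\to\Gamma$ as $h\to\infty$. If $m=1$, then $\Gamma=\|G\|_{\mathcal H_\infty}^2$.
2. Fix $\eta\in(0,1)$. If $s\to\infty$ and $t/M^2\to\infty$, there are stabilizing gains, depending on $M,t$, for which $rt\to0$ and $J_1\ge((1-\eta)^7\Gamma-o(1))s$.

In particular, $\Phi(h)\asymp1+h$. We can now state the main theorem of this subsection.

**Theorem 8.** For all $M,t\ge1$, we have $S\asymp1+s$. If $M\to\infty$ and $t/M^2\to\infty$, then
$$S=(1+o(1))\,\Phi(s).\tag{18}$$
If in addition $\log t=o(M^2)$, then
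$$S\sim\frac{\Gamma M^2}{2\log(t/M^2)},\qquad S_u/S\to0.$$

*Proof.* *a) Upper bounds.* If $t\le M^2$, then $S\le CM^2\le Cs$ by (8). If $t\ge M^2$, apply (16) to gains with $\sigma^2\ge s/(1-\eta)^2$ and (12) to the others. This gives
$$S\le\max\Big\{J_0+C_\eta(1+s)e^{-\eta\ell/2},\ \Big(1+\frac{CM^2}{t}+\frac{C}{M^2}\Big)\Phi\Big(\frac{s}{(1-\eta)^2}\Big)\Big\}.$$
Taking $\eta=1/2$ gives $S\le C(1+s)$. Letting $M,t/M^2\to\infty$ and then $\eta\to0$ gives the upper bound in (18), by Lemma 7.

*b) Lower bound in (18).* Pass to a subsequence on which $s\to s_\infty\in[0,\infty]$. If $s_\infty=0$, use $S\ge J_0$. If $s_\infty=\infty$, use Lemma 7 and (12).

Otherwise, $\log t\sim M^2/(2s_\infty)$. For a fixed gain with $\sigma^2<s_\infty$, (15) gives $rt\to0$, so $J\to J_1$ by (12). Continuity of $\Phi$ yields $\liminf S\ge\Phi(s_\infty)$.

*c) Remaining claims.* Suppose $S/(1+s)\to0$ along some sequence. Since $S\ge J_0$, both $s$ and $M$ diverge. Theorem 6 gives $S\ge cs/(1+t/M^2)$, so $t/M^2\to\infty$. This contradicts (18), and hence $S\ge c(1+s)$.

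The last assertion follows from (18), Lemma 7 and Theorem 6. ∎

### C. Worst-case performance loss caused by switching

The term $-(t-C)J_1$ in (11) allows a bound over all stabilizing gains. A costly primary gain may trigger often, but each trigger also suspends its cost for $t$ steps.

**Theorem 9.** For all $M,t\ge1$:

1. $L\le C(t+M^4)e^{-c\min\{t,M^2\}}$.
2. If $K_0\ne K^*$, then $L\ge ce^{-CM^2}$.
3. For a certain system with $n=m=3$, independent of $M$ and $t$, we have $L\ge cM^2e^{-Ct}$.

*Proof.* 1) Since $L\le CM^2$, we may assume that $t$ exceeds a large constant. Consider a gain with $J>J_1$, and take $d=M$ in (11). The bracket is at most $C(M^2+t)$, and it is positive only if $J_1\le C(1+M^2/t)$. In that case Lemma 4 gives $M^2/\sigma^2\ge c\min\{t,M^2\}$. By (15),
$$r\le Ce^{-c\min\{t,M^2\}}+CM^2\rho_0^{2t}.$$
Substitution into (11) proves the claim.

2) Take $K_1=K^*$. Combine the last statement of Lemma 2 with (13) for $N=1$.

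3) Let $\mathbf e_i$ be the coordinate vectors, and take
$$A=2\mathbf e_3\mathbf e_2^T,\qquad B=R=W=I,\qquad Q=\operatorname{diag}(1,1,7),\qquad K_0=0.$$
Let $h=h_0t$ for a large constant $h_0\ge12$. Put $\kappa^2=M^2/h$ and $K_1=\kappa\mathbf e_2\mathbf e_1^T-A$. Then $A_1$ is nilpotent and $P_1=\operatorname{diag}(1+6\kappa^2,5,7)$. The quadratic form in (9) is
$$24(x^{(2)})^2-6\kappa^2(x^{(1)})^2,$$
where superscripts denote coordinates. Note that $x_k^{(1)}=w_{k-1}^{(1)}$.

The event that $k$ is a fallback step but not a trigger belongs to $\mathcal F_{k-1}$. Such steps therefore contribute at least $-6\kappa^2rt\ge-M^2r/2$ to (9).

At a trigger, $\kappa^2(x^{(1)})^2+4(x^{(2)})^2\ge M^2$, so the form is at least
$$M^2-\big(12\kappa^2(x^{(1)})^2-5M^2\big)_+.$$
With $g\sim\mathcal N(0,1)$, it follows that
$$J-J_1\ge M^2\Big(\frac r2-\frac{12}{h}\mathbb E\,(g^2-5h/12)_+\Big)\ge M^2\Big(\frac r2-2e^{-5h/24}\Big).$$
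Since $\sigma_2\ge2\kappa$, (13) gives $r\ge\psi(\sqrt h/2)/(6t)\ge ce^{-h/6}$. For large $h_0$ the first term dominates for every $t\ge1$. ∎

For the system in part 3, raising the threshold at a fixed dwell time sends the worst-case loss to infinity. A loss of order $e^{-cM^2}$ requires $t\ge c'M^2$. Beyond this scale the exponent can be found exactly.

**Theorem 10.** Let $K_0\ne K^*$ and $\theta_*=1/(2\sigma_*^2)$. Suppose that $M\to\infty$, $t/M^2\to\infty$ and $M^{-2}\log t\to\theta\in[0,\infty]$. If $\theta\le\theta_*$, then
$$L=\exp\big(-(\theta_*-\theta+o(1))M^2\big).$$
If $\theta>\theta_*$, then $\liminf L>0$.

*Proof.* We use $d=\lambda M$ with a large fixed $\lambda$, so $\mathcal T(d)\le Ce^{-c\lambda^2M^2}$.

*a) Upper bound.* Fix $\eta>0$. Eventually the bracket in (11) is negative for every gain with $J_1\ge J_0+\eta$. For the other gains it is at most $Ct$, and
$$\sigma\le\bar\sigma(\eta):=\max\{\sigma:J_1\le J_0+\eta\}.$$
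By (15),
$$L\le Ct\exp\big(-\tfrac12(M/\bar\sigma(\eta)-C)_+^2\big)+Ce^{-c\lambda^2M^2}+Ct^2\rho_0^{2t}.$$
The last term is negligible on the scale $e^{-CM^2}$ for every $C$. Compactness gives $\bar\sigma(\eta)\to\sigma_*$ as $\eta\to0$. Letting $\lambda\to\infty$ and $\eta\to0$ proves the upper bound.

*b) Lower bound.* A gain with $J_1=J_0$ is not stationary, so it is a limit of gains with $J_1<J_0$. We can therefore fix a gain with $J_1<J_0$ and an integer $N$ such that $\sigma_N$ is arbitrarily close to $\sigma_*$. By (10) and (13), eventually
$$J-J_1\ge\frac{J_0-J_1}{4}\min\Big\{1,\frac{t\,\psi(M/\sigma_N)}{N+1}\Big\}-Ce^{-c\lambda^2M^2}.$$
Both lower bounds follow by taking $\lambda$ large and $\sigma_N$ close to $\sigma_*$. ∎

The following corollary answers the question raised in the introduction.

**Corollary 11.** Let $K_0\ne K^*$. If $0<\theta<\theta_*$ and $t=\lceil e^{\theta M^2}\rceil$, then as $M\to\infty$,
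$$S\to\Phi\big(1/(2\theta)\big)<\infty,\qquad L=e^{-(\theta_*-\theta+o(1))M^2}.$$
Moreover,
$$\lim_{\varepsilon\downarrow0}\ \inf\{S(M,t):L(M,t)\le\varepsilon\}=\Phi(\sigma_*^2).$$

*Proof.* The first statement combines Theorems 8 and 10. Letting $\theta\uparrow\theta_*$ shows that the limit is at most $\Phi(\sigma_*^2)$.

Conversely, take a sequence with $L\to0$ and $S$ bounded. Theorem 9 forces $M\to\infty$. Theorem 8 forces $s$ to be bounded, so $t/M^2\to\infty$. On any subsequence where $M^{-2}\log t$ has a limit $\theta\in(0,\infty]$, Theorem 10 gives $\theta\le\theta_*$. Then $S\to\Phi(1/(2\theta))\ge\Phi(\sigma_*^2)$. ∎

**Remark 12.** This tuning needs only an upper bound $\bar J$ on the fallback cost. By Lemma 4, any positive $\theta<1/(2\mu\bar J)$ works, and $\mu$ depends only on $Q,R,K_0$. For a target loss $\varepsilon$, the dwell time is $\varepsilon^{-\theta/(\theta_*-\theta)+o(1)}$. An arbitrarily small power of $1/\varepsilon$ therefore keeps the worst-case cost bounded.

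## IV. Extension to Non-Gaussian Noise

We now return to the noise laws of Section II. Within the Weibull scale, the guarantee of bounded cost with vanishing loss breaks down at exponential tails.

**Theorem 13.**

1. For all $M\ge1$ and $t\ge M^2$, we have $L\le Ct/M^4$.
2. Suppose that, for some $\beta>1$, all unit vectors $\mathbf e$ and all $h\ge0$,
$$ce^{-Ch^\beta}\le\mathbb P(\mathbf e^Tw_0\ge h)\le Ce^{-ch^\beta}.$$
For every sufficiently small $\theta>0$, the choice $t=\lceil e^{\theta M^\beta}\rceil$ gives $S=O(1)$ and $L=O(e^{-cM^\beta})$ as $M\to\infty$.
3. Consider the scalar system $A=0.9$, $B=Q=R=1$, $K_0=0$, with noise density $e^{-|w|}/2$. For small $\varepsilon$, every $(M,t)$ with $L\le\varepsilon$ has $S\ge c\log(1/\varepsilon)$.

With $t=\lceil M^2\rceil$, part 1 gives a loss of $O(M^{-2})$ over all stabilizing gains. The corresponding bound in [1] is $O(t^{1/4}/M)$ for one fixed gain.

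*Proof.* *a) The loss bounds.* We may assume that $M$ is large and $t\ge M^2$. With $d=M$, the bracket in (11) is at most $Ct$ and is positive only if $J_1\le C$. For these gains, $\|\Delta\|\le C$ and $Q\preceq P_1\preceq CI$. Hence $\|A_1^j\|\le C\rho_1^j$ for a constant $\rho_1\in[\rho_0,1)$.

For $\|\check x_0\|\le D_0$, both $\|\Delta\check x_j\|$ and $\|z_j\|$ are therefore stochastically dominated by
$$Y=C\Big(1+\sum_{i\ge0}\rho_1^i\|w_i\|\Big).$$
By a union bound, (14) applies for every $N$ with $N\,\mathbb P(Y\ge M)\le1/2$. Substituting in (11),
$$L\le Ct\,\mathbb P(Y\ge M)+C\,\mathbb E[Y^2\mathbf 1_{\{Y\ge M\}}]+C\rho_0^t.$$
Part 1 follows from $\mathbb EY^4<\infty$. In part 2, Jensen's inequality gives $\mathbb Ee^{cY^\beta}<\infty$, which proves the loss bound for small $\theta$.

*b) The cost bound in part 2.* Put $q=\beta/(\beta-1)$ and fix a large $H$. We have
$$A_1^k=A_0^k+\sum_{j<k}A_0^{k-1-j}B\Delta A_1^j.$$
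If $\sum_{j<N}\|\Delta A_1^j\|^q\le H$, Young's convolution inequality gives $\sum_{k<N}\|A_1^k\|^q\le C(1+H)$. Fix $N>2^qC(1+H)$. Then $\|A_1^j\|\le1/2$ for some $1\le j<N$. Thus $K_1$ is stabilizing with $J_1\le C_H$, and (12) gives $J\le C_H$.

For any other gain, there is a coordinate vector $\mathbf e$ such that the vectors $g_j=(\Delta A_1^j)^T\mathbf e$ satisfy $H':=\sum_{j<N}\|g_j\|^q\ge cH$. Given $\check x_0$, choose the sign of $\mathbf e$ so that $\mathbf e^T\Delta A_1^N\check x_0\ge0$. The independent events
$$g_j^Tw_{N-1-j}\ge M\|g_j\|^q/H',\qquad j<N,$$
together imply $\|\Delta\check x_N\|\ge M$. Since $(q-1)\beta=q$, their joint probability is at least
$$c^N\exp\big(-CM^\beta(H')^{1-\beta}\big)\ge c^Ne^{-\theta M^\beta/2},$$
provided $H$ was chosen large enough in terms of $\theta$. By (13) and (8), $J\le J_0+o(1)$ uniformly over these gains.

*c) Part 3.* The Riccati equation gives $|K^*|>1/2$. For $K_1=K^*$, Lemma 2 and (13), with $N=1$ and $p=e^{-2M}/2$, give
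$$L\ge c\min\{1,te^{-2M}\}.$$
For small $\varepsilon$, the condition $L\le\varepsilon$ thus forces $t\le e^{2M}$ and $M\ge c\log(1/\varepsilon)$.

Now take $K_1=0.1-1/M$. Then $A_0<A_1=1-1/M$ and $J_1\ge M$. For $0\le\lambda\le1/2$, symmetry of the noise gives
$$\mathbb E\cosh(\lambda x_{k+1})\le\frac{\mathbb E\cosh(\lambda A_1x_k)}{1-\lambda^2}.$$
Iterating,
$$\mathbb E\cosh(x_k/2)\le\prod_{j\ge0}(1-A_1^{2j}/4)^{-1}\le e^{M/3}.$$
A trigger requires $|x_k|\ge10M$, so $r\le2e^{-4M}$ and $rt\le2e^{-2M}$. For large $M$, (10) with $d=M$ gives $J\ge J_1/2\ge M/2$. ∎

## V. Numerical Example

Take $A=1/2$, $B=Q=R=W=1$ and $K_0=0$, with Gaussian noise. Then $J_0=4/3$ and
$$J_1=\frac{1+K_1^2}{1-(1/2+K_1)^2},\qquad \sigma^2=\frac{K_1^2}{1-(1/2+K_1)^2}.$$
The gains with $J_1\le J_0$ form the interval $[-4/7,0]$. This gives $\sigma_*^2=64/195$ and $\theta_*=195/128\approx1.52$. The gains with $\sigma^2\le\sigma_*^2$ form $[-4/7,12/37]$, and the right endpoint gives $\Phi(\sigma_*^2)=6052/1755\approx3.45$. Also $\Gamma=5$.

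The theorems give the following behavior as $M\to\infty$.

| Dwell time $t$ | Worst-case cost $S$ | Limit of $-M^{-2}\log L$ |
|---|---|---|
| $\lceil M^3\rceil$ | $\sim5M^2/(2\log M)$ | $195/128$ |
| $\lceil e^{M}\rceil$ | $\sim5M/2$ | $195/128$ |
| $\lceil e^{M^2/2}\rceil$ | $\to\Phi(1)\approx6.91$ | $131/128$ |

No tuning with vanishing worst-case loss has limiting worst-case cost below $6052/1755$.

## VI. Conclusion

For Gaussian noise, we determined the order of the worst-case cost of the Lu–Mo mechanism for every threshold and dwell time. For $M,t/M^2\to\infty$, we found its exact asymptotics and, for a non-optimal fallback gain, the exact exponent of the worst-case loss. A dwell time exponential in $M^2$ makes bounded cost compatible with vanishing loss. A suitable exponential dwell time does the same for Weibull-type tails of order above one, while Laplace noise can force a trade-off. Worst-case guarantees over finite horizons, and for dynamic or nonlinear primary controllers, are left open.

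## Appendix A. Proof of Lemma 1

Choose $\lambda\in(0,1)$ with $A_0^TP_0A_0\preceq\lambda P_0$, and put $Z_k=z_k^TP_0z_k$. For every $j\ge1$,
$$\mathbb E[Z_{k+j}\mid\mathcal F_k]\le\lambda Z_k+C.$$
Since $a_k=a_{k-1}-b_{k-1}+b_{k-t}$ for $k\ge1$,
$$\langle a_kZ_k\rangle=\langle(a_k-b_k)Z_{k+1}\rangle+\langle b_kZ_{k+t}\rangle\le\lambda\langle a_kZ_k\rangle+C\alpha.$$
Hence $\langle a_k\|z_k\|^2\rangle\le C\alpha$. Stability of $A_0$ gives $\langle\|y_k\|^2\rangle\le C\nu$. This proves the first bound in (7).

Next, $\langle z_k^TQ_0z_k\rangle=J_0$. Shift invariance of $\langle z_k^TP_0y_k\rangle$ gives $\langle z_k^TQ_0y_k\rangle=\langle z_k^TA_0^TP_0Bv_k\rangle$. Expanding the stage cost therefore yields
$$J-J_0=\big\langle\|Q^{1/2}y_k\|^2+\|R^{1/2}(K_0y_k+v_k)\|^2\big\rangle+2\big\langle z_k^T(A_0^TP_0B+K_0^TR)v_k\big\rangle.$$
The first term lies between $c\nu$ and $C\nu$. Since $v_k=a_kv_k$, the second has absolute value at most $C\sqrt{\alpha\nu}$. This proves (7), and (8) follows from (6). ∎

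## Appendix B. Proof of Lemma 2

If $K_i$ is used at step $k$, the stage cost equals
$$J_1+x_k^TP_1x_k-\mathbb E[x_{k+1}^TP_1x_{k+1}\mid\mathcal F_k]+x_k^T(Q_i+A_i^TP_1A_i-P_1)x_k.$$
The last term vanishes for $i=1$, and averaging gives (9).

The stage cost also equals $J_i+x_k^TP_ix_k-\mathbb E[x_{k+1}^TP_ix_{k+1}\mid\mathcal F_k]$. With $\phi_k=x_k^T(P_0-P_1)x_k$, averaging and telescoping give
$$J-(1-rt)J_1-rtJ_0=\langle f_k(\phi_k-\phi_{k+1})\rangle=\langle b_k(\phi_k-\phi_{k+t})\rangle.$$
Since $\|P_1\|\le CJ_1$, we have $-CJ_1\|x_k\|^2\le\phi_k\le C\|x_k\|^2$. Put $\chi=\langle b_k\|x_k\|^2\rangle$. The decomposition $x=y+z$ and the fallback dynamics give
$$\chi\le Cd^2r+2\mathcal T(d),\qquad \chi\le CM^2,\qquad \langle b_k\|x_{k+t}\|^2\rangle\le C(r+\rho_0^{2t}\chi).$$
As $J_1\ge c$, these imply (10). They also imply
$$J-J_1\le rt(J_0-J_1)+C\chi+CJ_1(r+M^2\rho_0^{2t}).$$
If $J\ge J_1$, then $J_1\le CM^2$ by (8), and (11) follows.

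For $K_1=K^*$, the matrix in (9) is $\Delta^T(R+B^TP_1B)\Delta$. At a trigger, $\|\Delta x_k\|^2\ge1$. Every other fallback step is determined by $\mathcal F_{k-1}$, and
$$\mathbb E[\|\Delta x_k\|^2\mid\mathcal F_{k-1}]\ge\operatorname{tr}(\Delta W\Delta^T)>0.$$
Hence $J-J_1\ge c\,rt$. ∎

## Appendix C. Proofs of Lemmas 3–5

*Proof of Lemma 3.* 1) An armed step $k$ is followed by a trigger in $\{k,\dots,k+N\}$ with conditional probability at least $p$. Hence $p\alpha\le(N+1)r$. Combining this with (6) gives (13).

2) Let $r'=\langle b_k\mathbf 1_{\{\|x_{k+t}\|\le D\}}\rangle$. After each trigger counted by $r'$, the $N$ steps starting at $k+t$ are armed and trigger-free with conditional probability at least $1/2$. Such runs are disjoint, so $Nr'/2\le\alpha$.

At a trigger, $x_{k+t}-A_0^tx_k$ has conditional second moment at most $\operatorname{tr}\Sigma_0$. Take $D_0^2=8\operatorname{tr}\Sigma_0$. By Markov's inequality and (7),
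$$r-r'\le\frac4{D^2}\big(\langle b_k\|A_0^tx_k\|^2\rangle+r\operatorname{tr}\Sigma_0\big)\le\frac{C\rho_0^{2t}M^2\alpha}{D^2}+\frac r2.$$
This proves (14). ∎

*Proof of Lemma 4.* Take $\check x_0=0$, and let $\Sigma^{(N)}=\sum_{j<N}A_1^jW(A_1^j)^T$ be the covariance of $\check x_N$. The numbers $\sigma_j$ are nondecreasing, and
$$\check x_N=z_N+\sum_{j<N}A_0^{N-1-j}B\Delta\check x_j.$$
Minkowski's inequality gives
$$\operatorname{tr}\Sigma^{(N)}\le C(1+\sigma_N^2).\tag{19}$$

Suppose $\sigma_N^2<h$. By (19), some term of $\Sigma^{(N)}$ has trace at most $C(1+h)/N\le\eta\lambda_{\min}(W)$. For its index $j$, we have $A_1^jW(A_1^j)^T\preceq\eta W$, so $j\ge1$. Iterating gives $A_1^{ij}W(A_1^{ij})^T\preceq\eta^iW$. Thus $A_1$ is stable and
$$\Sigma_1\preceq\Sigma^{(j)}/(1-\eta)\preceq\Sigma^{(N)}/(1-\eta).$$
This proves $\sigma_N^2\ge(1-\eta)\sigma^2$.

For stabilizing $K_1$, letting $N\to\infty$ in (19) gives $J_1\le C(1+\sigma^2)$. For a unit vector $\mathbf e$, Cauchy–Schwarz gives
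$$\big(\mathbf e^T(u-K_0x)\big)^2\le\mu\,(x^TQx+u^TRu).$$
Taking stationary expectations yields $\sigma^2\le\mu J_1$. ∎

*Proof of Lemma 5.* Since $\Delta A_1^jW(\Delta A_1^j)^T\preceq\sigma^2I$, the mean of $\Delta\check x_j$ has norm at most $C\sigma$ when $\|\check x_0\|\le D_0$. Its covariance is at most $\sigma^2I$. Gaussian concentration gives
$$\mathbb P(\|\Delta\check x_j\|\ge M)\le e^{-h^2/2},\qquad h=(M/\sigma-C)_+.$$
If $h\le2$, then (15) is trivial. Otherwise, use a union bound and (14) with $N=\lfloor e^{h^2/2}/2\rfloor$.

For (16), Lemma 4 gives $N\le C_\eta(1+s)$ with $\sigma_N^2\ge s/(1-\eta)$. Hence (13) applies with
$$p=\psi\big(\sqrt{2(1-\eta)\ell}\big)\ge c_\eta e^{-(1-\eta/2)\ell}.$$
Since $t\ge M^2$ implies $t\ge M^2e^\ell/3$, we obtain $M^2\alpha\le C_\eta(1+s)e^{-\eta\ell/2}$. Now apply (8). ∎

## Appendix D. Proof of Lemma 7

*a) Continuity.* By Lemma 4, $\{\sigma^2\le h\}$ is a closed subset of a sublevel set of $J_1$, so it is compact. Thus $\Phi$ is finite, attained and right-continuous. Also $\sigma=0$ forces $K_1=K_0$.

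For left-continuity, fix a stabilizing gain and $\tau\in(0,1)$. Set
$$\bar\Sigma=\tau\Sigma_1+(1-\tau)\Sigma_0,\qquad \Delta_\tau=\tau\Delta\Sigma_1\bar\Sigma^{-1}.$$
Write $E_\Delta=[\,I\ \ \Delta^T]^T$. A Schur complement gives
$$\tau E_\Delta\Sigma_1E_\Delta^T+(1-\tau)E_0\Sigma_0E_0^T\succeq E_{\Delta_\tau}\bar\Sigma E_{\Delta_\tau}^T.$$
Multiplying by $[A_0\ \ B]$ and its transpose yields
$$\bar\Sigma\succeq(A_0+B\Delta_\tau)\bar\Sigma(A_0+B\Delta_\tau)^T+W.$$
So $K_0+\Delta_\tau$ is stabilizing, with state covariance at most $\bar\Sigma$. The lower right block of the Schur inequality shows that its monitored variance is at most $\tau\sigma^2$. Since $\Delta_\tau\to\Delta$ as $\tau\to1$, $\Phi$ is left-continuous.

*b) Upper bound on the slope.* For a gain attaining $\Phi(h)$, put $X=(\Sigma_1/h)^{1/2}$ and $V=\Delta X$. Then $\|V\|\le1$, and the objective in (17) equals $\Phi(h)/h$. By Lemma 4, $X$ stays bounded as $h\to\infty$. Moreover,
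$$(A_0X+BV)(A_0X+BV)^T=XX^T-W/h.$$
Square matrices with $YY^T=XX^T$ satisfy $Y=XU$ for an orthogonal $U$. Every limit point is therefore feasible in (17), and $\limsup\Phi(h)/h\le\Gamma$.

*c) Gains that attain the slope.* Feasible triples with invertible $X$ are dense. To see this, first perturb the rotation angles of $U$ to make its eigenvalues distinct. By pole placement, some $A_0+B\Delta'$ is similar to $U$, which gives one $V$ with invertible $X$. Since $X$ is linear in $V$, $\det X$ is a nonzero polynomial in $V$, and density follows.

Fix such a triple with objective at least $(1-\eta)\Gamma$. Constants in c) and d) may depend on this triple and on $\eta$. For large $h$, put
$$\bar W=X^{-1}WX^{-T},\qquad \Lambda=(I-\bar W/h)^{1/2}U.$$
Let $X_h$ solve $A_0X_h+BV=X_h\Lambda$, so that $X_h\to X$. Choose $\Delta=VX_h^{-1}$. Then $\zeta_j=X_h^{-1}\check x_j$ satisfies
$$\zeta_{j+1}=\Lambda\zeta_j+X_h^{-1}w_j,\qquad \Delta\check x_j=V\zeta_j.$$
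We have $\|\Lambda\|<1$ and $hI=h\Lambda\Lambda^T+\bar W$. The covariance of $X_h^{-1}w_j$ lies between $(1-o(1))\bar W$ and $(1+o(1))\bar W$. The stationary covariance of $\zeta$ is therefore $h(I+o(1))$. Consequently,
$$\sigma^2\le(1+o(1))h,\qquad J_1\ge((1-\eta)\Gamma-o(1))h.$$
Together with b), this proves $\Phi(h)/h\to\Gamma$.

*d) These gains rarely trigger.* Take $h=(1-\eta)^6s$, and first let $\zeta_0=0$. Since $\|\Lambda^{-1}\|\le1+C/h$, there is an integer $N_0\ge cs$ with $\|\Lambda^{-N_0}\|\le1/(1-\eta)$.

For fixed $k$, the vectors $\Lambda^{-j}\zeta_{k+j}$, $0\le j\le N_0$, are partial sums of independent symmetric vectors, and their norms dominate $\|\zeta_{k+j}\|$. Lévy's inequality [16, Ch. 2] bounds the tail of the largest partial-sum norm by twice the tail of the last one. Hence, eventually,
$$\begin{aligned}
\mathbb P\Big(\max_{0\le j\le N_0}\|\zeta_{k+j}\|>(1-\eta)M\Big)&\le2\,\mathbb P\big(\|\zeta_{k+N_0}\|>(1-\eta)^2M\big)\\
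&\le C\exp\Big(-\frac{(1-\eta)^5M^2}{2h}\Big)=Ce^{-\ell/(1-\eta)}.
\end{aligned}$$

The first $N=\lceil\ell t\rceil$ steps are covered by at most $C(1+\ell t/s)\le C\ell^2e^\ell$ such blocks. So $\max_{j<N}\|\zeta_j\|\le(1-\eta)M$ with probability tending to one. An initial state with $\|\check x_0\|\le D_0$ adds at most a constant, which is eventually less than $\eta M$. Since $\|V\|\le1$, (14) applies and gives
$$rt\le4/\ell+CtM^2\rho_0^{2t}\to0.$$
Together with c), this proves part 2.

*e) One input.* Let $m=1$, and let $\xi_i$ be an orthonormal complex eigenbasis of $U$, with eigenvalues $\lambda_i$. Then $X\xi_i=F(\lambda_i)V\xi_i$, and the objective in (17) equals
$$\sum_i\|G(\lambda_i)\|^2|V\xi_i|^2\le\|G\|_{\mathcal H_\infty}^2.$$
For $n\ge2$, equality holds when $U$ has a rotation block at a peak frequency of $G$ and $V$ is a unit row supported on that block. For $n=1$, $\|G(e^{i\omega})\|^2$ is a linear-fractional function of $\cos\omega$. Its maximum occurs at $\omega\in\{0,\pi\}$, so $U=\pm1$ gives equality. ∎
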